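\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\KK}{\mathbb K}
\newcommand{\tK}{\widetilde K}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\title{Perturbed Deflation Subspaces in the Conjugate Gradient Method:\\
Exact Worst-Case Eigenvalues and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deflated CG is often run with a deflation subspace that is only known approximately. Kahl and Rittich bounded the resulting effective condition number by $(\sqrt K+\sqrt\kappa\sin\theta)^2$. Here $\kappa$ is the condition number of the positive definite matrix, $K$ is the weak approximation constant of the unperturbed subspace, and $\theta$ is the largest principal angle between the two subspaces.

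We replace this estimate by exact results. For every matrix, every subspace and $0<\theta<\pi/2$ we find the least value that each non-zero eigenvalue of the perturbed deflated matrix can take. Given bounds on $\kappa$, $K$ and all principal angles, we then determine the worst-case $A$-norm error at every step, over matrices of arbitrary order and all right hand sides. We assume exact arithmetic and exact projections.

For subspaces of dimension $m$, $K\ge2$ and $\tau\le\frac12$, with only the largest angle bounded, the worst-case number of steps needed to reduce the error by the factor $\tau$ is, up to absolute constant factors,
\[
\sqrt K\,\Bigl(L+m\log\Bigl(1+\tfrac Lm\sqrt{\kappa/K}\,\sin\theta\Bigr)\Bigr),
\qquad L=\arcosh(1/\tau).
\]
\end{abstract}

\section{Introduction}

Let $A\in\KK^{n\times n}$, with $\KK=\mathbb R$ or $\mathbb C$, be self-adjoint and positive definite, and suppose that
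\[
Ax=b
\]
is to be solved by the conjugate gradient (CG) method. Deflation, due to Nicolaides \cite{Ni} and Dost\'al \cite{Do}, computes the component of $x$ in a subspace $\cS$ directly and leaves the rest to the iteration. The intended subspace, for instance an eigenspace, is often unavailable, and an approximation $\tS$ takes its place.

Kahl and Rittich \cite{KR} estimated the price of this substitution. Let $\kappa$ be the condition number of $A$, let $K$ and $\tK$ be the weak approximation constants of $\cS$ and $\tS$, and let $\theta$ be the largest principal angle between these subspaces. They showed that the effective condition number for $\tS$ satisfies
\begin{equation}\label{eq:KR}
\kappa_{\rm eff}\le\tK\le\bigl(\sqrt K+\sqrt\kappa\,\sin\theta\bigr)^2 ,
\end{equation}
see \cite[Theorem 3.4, Lemma 4.1, Theorem 4.2]{KR}. By the Chebyshev bound, about
\begin{equation}\label{eq:KRcount}
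\tfrac12\bigl(\sqrt K+\sqrt\kappa\,\sin\theta\bigr)L,
\qquad L=\arcosh(1/\tau)\approx\log(2/\tau),
\end{equation}
steps then suffice to reduce the error by the factor $\tau$.

Other spectral perturbation bounds for deflation are given in \cite{Ga,Zh}, and expansions of the error under small changes of the matrix in \cite{DGMO}. Further estimates follow by applying bounds for Ritz values \cite{KA1,KA2,MSZ} to $A^{-1}$. For CG itself, Greenbaum \cite{Gr} found the worst-case error for a \emph{given} spectrum. Upper bounds that treat small outlying eigenvalues separately can be found in \cite{AL,BH}. In our problem the spectrum is not given, because the perturbation can move several eigenvalues and we have to find their most harmful positions.

After recalling the method in Section~\ref{sec:review}, we improve \eqref{eq:KR} and \eqref{eq:KRcount} in three steps.

First, Section~\ref{sec:pert} gives the exact counterpart of \eqref{eq:KR} for each individual $A$ and $\cS$ and for each eigenvalue (Theorem~\ref{thm:eig}). The subspace need not be invariant. We also derive the best bounds that use only $\kappa$, $K$ and the principal angles.

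Second, Section~\ref{sec:conv} determines the largest error that is compatible with these data, at every step (Theorem~\ref{thm:error}). For a fixed dimension $m$ of the subspace, the perturbation leaves the asymptotic worst-case rate unchanged. It causes a delay, whose limit we compute (Theorem~\ref{thm:delay}).

Third, Section~\ref{sec:acc} gives explicit upper and lower bounds for the number of steps when only the largest angle is bounded (Theorem~\ref{thm:count}). For $K\ge2$ and $\tau\le\frac12$ they show that the term $X=L\sqrt\kappa\sin\theta$ in \eqref{eq:KRcount} should be replaced, up to constant factors, by $m\sqrt K\log\bigl(1+X/(m\sqrt K)\bigr)$. Section~\ref{sec:ex} contains an example.

We use the following notation. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|v\|_A^2=\langle Av,v\rangle$. The orthogonal and the $A$-orthogonal projection onto $\cS$ are $\pi(\cS)$ and $\pi_A(\cS)$. The $j$th largest eigenvalue of a self-adjoint matrix $M$ is $\lambda_j(M)$, and $T_j$ is the Chebyshev polynomial of degree $j$. All arithmetic, including the projections, is exact.

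\section{Review of Deflated CG}\label{sec:review}

Let $\dim\cS=m$ with $1\le m<n$, and put $k=n-m$. The deflated matrix $A_\cS=A(I-\pi_A(\cS))$ is positive semi-definite with kernel $\cS$. Deflated CG applies CG to $A_\cS\hat x=(I-\pi_A(\cS))^*b$. From the iterates $\hat x_i$ it forms $x_i=(I-\pi_A(\cS))\hat x_i+\pi_A(\cS)x$, where the last term can be computed from $b$; see \cite[Section 2]{KR}.

Let $\mu_1\ge\dots\ge\mu_k$ be the non-zero eigenvalues of $A_\cS$, with orthonormal eigenvectors $v_j$. The error $e_i=x-x_i$ satisfies $\|e_i\|_A^2=\langle A_\cS(x-\hat x_i),x-\hat x_i\rangle$. The optimality of CG therefore gives
\begin{equation}\label{eq:cg}
\|e_i\|_A^2=\min_{\deg p\le i,\ p(0)=1}\ \sum_{j=1}^k w_j\,p(\mu_j)^2,
\qquad w_j=\mu_j|\langle x-\hat x_0,v_j\rangle|^2,
\end{equation}
where $p$ is real. All weights $w_j\ge0$ occur as $b$ varies. We write
\[
B=\|A\|\,A^{-1},\qquad K_j(\cS)=\|A\|/\mu_{k+1-j}\quad(1\le j\le k).
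\]
The next two lemmas are known, and we include their short proofs.

\begin{lemma}[{\cite[Theorem 2.1]{No}, \cite[Section 3]{KR}}]\label{lem:comp}
The numbers $K_1(\cS)\ge\dots\ge K_k(\cS)\ge1$ are the eigenvalues of the compression of $B$ to $\cS^\perp$.
\end{lemma}
\begin{proof}
For $y\in\cS^\perp$ the vector $A^{-1}y$ is $A$-orthogonal to $\cS$, so $A_\cS A^{-1}y=y$. Since $A_\cS$ vanishes on $\cS$, also $A_\cS(I-\pi(\cS))A^{-1}y=y$. Finally, $B\ge I$.
\end{proof}

Thus $\kappa_{\rm eff}=\mu_1/\mu_k\le K_1(\cS)$. By \cite[Theorem 3.4]{KR}, $K_1(\cS)$ is the \emph{weak approximation constant} of $\cS$, that is, the least $K$ with $\|A\|\,\|v-\pi(\cS)v\|^2\le K\|v\|_A^2$ for all $v$.

For nodes $0<z_0<\dots<z_i$ let $\ell_0,\dots,\ell_i$ be the Lagrange basis polynomials. Then $\ell_j(0)$ has the sign $(-1)^j$. Put
\[
\Lambda(z)=\sum_{j=0}^i|\ell_j(0)|=\sum_{j=0}^i\ \prod_{l\ne j}\frac{z_l}{|z_l-z_j|}.
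\]

\begin{lemma}[Greenbaum \cite{Gr}]\label{lem:gr}
Let $i\ge1$. If at most $i$ of the $\mu_j$ are distinct, then $e_i=0$. Otherwise the maximum of $\|e_i\|_A/\|e_0\|_A$ over $b$ is the maximum of $1/\Lambda(z)$ over all choices of $i+1$ distinct nodes among the $\mu_j$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:cg}. For the second, let $p$ minimize $\epsilon=\max_j|p(\mu_j)|$ among the polynomials in \eqref{eq:cg}. By the alternation theorem, $p$ takes the values $\pm\epsilon$ alternately at $i+1$ eigenvalues $z_j$. Hence $1=\sum\ell_j(0)p(z_j)=\epsilon\Lambda(z)$, which gives the upper bound. Conversely, put the weight $|\ell_j(0)|$ on $z_j$ and zero elsewhere. Then $\|e_0\|_A^2=\Lambda(z)$, and the Cauchy--Schwarz inequality gives $1=p(0)^2\le\Lambda(z)\sum|\ell_j(0)|p(z_j)^2$ for every $p$ in \eqref{eq:cg}.
\end{proof}

\section{Perturbation of the Deflated Spectrum}\label{sec:pert}

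Let $\tS$ be a second subspace of dimension $m$. Let $\vartheta_1\ge\dots\ge\vartheta_m$ be the principal angles between $\cS$ and $\tS$, and put $\vartheta_j=0$ for $j>m$. By the CS decomposition,
\begin{equation}\label{eq:cs}
\pi(\cS)|_{\tS^\perp}\ \text{ has the singular values }\ \sin\vartheta_1,\dots,\sin\vartheta_k .
\end{equation}
A bound on $\vartheta_1$ thus says that a certain quadratic form is non-negative on $\tS^\perp$. A large value of $K_j(\tS)$ says that a second form is positive on a $j$-dimensional part of $\tS^\perp$. The following lemma tells us when both can happen. For $j=1$ it is a version of the S-lemma \cite{Di,Yu}. It may be known for $j>1$ as well, but we have no reference.

\begin{lemma}\label{lem:pencil}
Let $F,G\in\KK^{n\times n}$ be self-adjoint, and suppose that $M_s=(1-s)F+sG$ has at least $j$ positive eigenvalues for every $s\in[0,1]$. Then $F$ and $G$ are both positive definite on some $j$-dimensional subspace of $\KK^n$.
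\end{lemma}
\begin{proof}
Let $j=1$. By Dines' theorem \cite{Di}, the joint range of two real quadratic forms is a convex cone; we regard $\mathbb C^n$ as $\mathbb R^{2n}$. If the joint range of $F$ and $G$ missed the open positive quadrant, a separating line would give an $s\in[0,1]$ with $M_s\le0$.

Now let $j$ be arbitrary. By compactness, the hypothesis persists under small perturbations. We may therefore replace $(F,G)$ by any pair close enough to $(F-\delta I,G-\delta I)$, with $\delta>0$ small, since this only decreases both forms. So we may assume that $G$ is invertible and that $G^{-1}F$ has simple eigenvalues; this fails only on the zero set of a non-zero polynomial.

Eigenvectors of $G^{-1}F$ for eigenvalues $\nu$ and $\nu'$ are orthogonal with respect to both forms unless $\nu'=\bar\nu$. Hence $\KK^n$ splits, orthogonally for both forms, into a line for each real eigenvalue and a plane for each non-real conjugate pair. On such a plane $G$ is indefinite and every $M_s$ is non-degenerate, because the eigenvalues are not real. By continuity, every $M_s$ has exactly one positive square there.

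On a line, the set of $s$ for which $M_s$ is positive is empty, or is $[0,1]$, or has the form $[0,\sigma)$ or $(\sigma',1]$. Order these end points as $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_1'\le\sigma_2'\le\cdots$. Let $p$ count the planes and the lines of type $[0,1]$, and put $q=j-p$. Suppose $q>0$. The hypothesis at $s=0$ and $s=1$ shows that both lists have at least $q$ entries. Moreover,
\[
\sigma'_{q+1-l}<\sigma_l\qquad(1\le l\le q),
\]
since otherwise $M_{\sigma_l}$ would have at most $p+(l-1)+(q-l)=j-1$ positive eigenvalues. So every $M_s$ is positive on at least one of the two lines belonging to $\sigma_l$ and $\sigma'_{q+1-l}$. We join each such pair of lines into a plane.

Whether or not $q>0$, we now have $j$ independent subspaces, mutually orthogonal for both forms, on each of which every $M_s$ takes a positive value. By the case $j=1$, each contains a vector at which both forms are positive. These vectors span the required subspace.
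\end{proof}

\begin{theorem}\label{thm:eig}
Let $A$ and $\cS$ be given, $0<\theta<\pi/2$ and $1\le j\le k$. Then
\[
\max_{\tS:\ \vartheta_1\le\theta}K_j(\tS)
=\min_{t\ge0}\ \bigl\{\lambda_j\bigl(B-t\,\pi(\cS)\bigr)+t\sin^2\theta\bigr\},
\]
where $\tS$ ranges over subspaces of dimension $m$.
\end{theorem}
\begin{proof}
Put $G=\sin^2\theta\,I-\pi(\cS)$, which has exactly $k$ positive eigenvalues. The right hand side is $c^*=\min_{t\ge0}\lambda_j(B+tG)$. The minimum exists because $\lambda_j(B+tG)\ge t\sin^2\theta$, and the maximum on the left exists by compactness.

By \eqref{eq:cs}, $\vartheta_1\le\theta$ holds if and only if $G\ge0$ on $\tS^\perp$. In that case $B\le B+tG$ on $\tS^\perp$. Lemma~\ref{lem:comp} and the Courant--Fischer theorem give $K_j(\tS)\le c^*$.

Conversely, let $c<c^*$. The pair $F=B-cI$, $G$ satisfies the hypothesis of Lemma~\ref{lem:pencil}, so both forms are positive definite on a subspace $W$ of dimension $j$. By Sylvester's law of inertia, $G$ has $k-j$ positive squares on the $G$-orthogonal complement of $W$. Hence $W$ lies in a $k$-dimensional subspace on which $G$ is positive definite. If we take this subspace as $\tS^\perp$, then $\vartheta_1\le\theta$ and $K_j(\tS)>c$.
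\end{proof}

For $j=1$ this is the exact value of the quantity estimated in \eqref{eq:KR}. We next consider the situation in which only a few numbers describing $A$ and $\cS$ are known.

\begin{definition}\label{def:adm}
Fix $m\ge1$, $1<K\le\kappa$ and $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$, and put $\theta_j=0$ for $j>m$. A triple $(A,\cS,\tS)$ of any order $n>m$ is \emph{admissible} if both subspaces have dimension $m$, the condition number of $A$ is at most $\kappa$, $K_1(\cS)\le K$, and $\vartheta_j\le\theta_j$ for all $j$. This is the \emph{general case}. In the \emph{eigenvector case} we also require that $\cS$ is spanned by eigenvectors for the $m$ smallest eigenvalues of $A$. With $\phi=\arcsin\sqrt{(K-1)/(\kappa-1)}$ we set
\[
\Gamma(\theta)=\begin{cases}
1+(\kappa-1)\sin^2\bigl(\min\{\phi+\theta,\pi/2\}\bigr)&\text{in the general case},\\
K\cos^2\theta+\kappa\sin^2\theta&\text{in the eigenvector case}.
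\end{cases}
\]
\end{definition}

All results below hold in both cases, with the corresponding $\Gamma$. This function is non-decreasing on $[0,\pi/2]$, $\Gamma(0)=K$, and
\begin{equation}\label{eq:Gamma}
\max\{K,\kappa\sin^2\theta\}\le\Gamma(\theta)\le\bigl(\sqrt K+\sqrt\kappa\sin\theta\bigr)^2 .
\end{equation}
In the general case the second inequality follows from $\sqrt{\Gamma(\theta)-1}\le\sqrt{\kappa-1}\,(\sin\phi+\sin\theta)$. In both cases it is strict for $\theta>0$.

\begin{proposition}\label{prop:class}
\textup{(i)} Every admissible triple satisfies $K_j(\tS)\le\Gamma(\theta_j)$ for $1\le j\le k$.

\textup{(ii)} Let $k\ge m$ and $1\le Y_j\le\Gamma(\theta_j)$ for $1\le j\le k$. Then there is an admissible triple for which $A_{\tS}$ has the non-zero eigenvalues $1/Y_1,\dots,1/Y_k$.

In particular, the largest possible effective condition number is $\Gamma(\theta_1)$.
\end{proposition}
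\begin{proof}
(i) By \eqref{eq:cs}, $\tS^\perp$ has a subspace of codimension $j-1$ whose unit vectors have the form $w=\cos\psi\,u+\sin\psi\,v$, with unit vectors $u\in\cS^\perp$, $v\in\cS$ and $0\le\psi\le\theta_j$. By the Courant--Fischer theorem it suffices to show $\langle Bw,w\rangle\le\Gamma(\psi)$. We know that $I\le B\le\kappa I$ and $\langle Bu,u\rangle\le K$. In the eigenvector case $\langle Bu,v\rangle=0$, and the claim follows.

In the general case put $H=(B-I)/(\kappa-1)$. The map $Jy=(H^{1/2}y,(I-H)^{1/2}y)$ is an isometry. For a unit vector $y$, the angle between $Jy$ and $\{0\}\times\KK^n$ is $\arcsin\langle Hy,y\rangle^{1/2}$. This angle is at most $\phi$ for $y=u$, and the angle between $Ju$ and $Jw$ is $\psi$. The triangle inequality on the sphere gives $\arcsin\langle Hw,w\rangle^{1/2}\le\min\{\phi+\psi,\pi/2\}$, as required.

(ii) We take $A^{-1}$ block diagonal. For $j>m$ we use the $1\times1$ block $Y_j\le K$, whose coordinate vector belongs to both $\cS^\perp$ and $\tS^\perp$. For $j\le m$ we use a $2\times2$ block that contributes one vector to $\cS^\perp$ and one vector $u(\psi_j)$ to $\tS^\perp$, where $u(\psi)=(\cos\psi,\sin\psi)^T$. The angle $\psi_j\in[0,\pi/2]$ is the least one for which $u(\psi_j)$ has the Rayleigh quotient $Y_j$.

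In the general case the block is $\diag(1,\kappa)$. Then $\psi_j\le\phi+\theta_j$, and we put $u(\min\{\psi_j,\phi\})$ into $\cS^\perp$. In the eigenvector case the block is $\diag(\min\{Y_j,K\},\kappa)$. Then $\psi_j\le\theta_j$, and we put $u(0)$ into $\cS^\perp$.

In both cases $I\le A^{-1}\le\kappa I$, the compression of $A^{-1}$ to $\cS^\perp$ is at most $KI$, and block $j$ contributes a principal angle of at most $\theta_j$. These bounds on the angles survive sorting, so the triple is admissible. Lemma~\ref{lem:comp} gives the eigenvalues. For the last claim take $k\ge2$, $Y_1=\Gamma(\theta_1)$ and $Y_k=1$.
\end{proof}

\begin{remark}
Part (i) uses established techniques for Ritz values. Turning Ritz values into angles by a dilation is the device of Knyazev and Argentati \cite{KA1}, and the dependence on $\sin^2\theta$ for invariant subspaces is classical, see \cite{KA2}. What we need below is that all these bounds can be attained together, along with every spectrum they allow.
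\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Let $\rho_i$ be the supremum of $\|e_i\|_A/\|e_0\|_A$ for CG deflated by $\tS$, over all admissible triples and all $b$ with $e_0\ne0$. We shall see that finding $\rho_i$ amounts to minimizing $\Lambda$ under lower bounds on the nodes. We solve that problem first.

\begin{lemma}\label{lem:opt}
Let $i\ge1$, $0<a_0\le\dots\le a_i<1$, and
\[
Z_i=\{z:\ z_0<\dots<z_i\le1,\ z_j\ge a_j\text{ for all }j\}.
\]
For $z\in Z_i$ let $P$ be the polynomial of degree $i$ with $P(z_j)=(-1)^j$, so that $P(0)=\Lambda(z)$. Then $\Lambda$ has exactly one minimizer in $Z_i$, and it is characterized by
\begin{equation}\label{eq:kkt}
z_i=1,\qquad(-1)^jP'(z_j)\le0,\qquad(z_j-a_j)P'(z_j)=0\qquad(0\le j<i).
\end{equation}
At the minimizer $z_0=a_0$. The set $E=\{t\in\mathbb R:|P(t)|\le1\}$ arises from $[a_0,1]$ by removing an interval $(c_j,z_j)$ with $z_{j-1}<c_j<z_j=a_j$ for each $0<j<i$ with $P'(z_j)\ne0$.
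\end{lemma}
\begin{proof}
A minimizer exists, since $\Lambda(z)\ge a_0^i/(z_{j+1}-z_j)$ for each $j<i$. In the variables $u_j=\log z_j$ the set $Z_i$ is convex, and
\[
\log|\ell_j(0)|=\sum_{l\ne j}h(u_j-u_l),\qquad h(u)=-\log|1-e^u|,\qquad h''(u)=\frac{e^u}{(1-e^u)^2}>0 .
\]
Each difference $u_j-u_l$ keeps its sign on $Z_i$, so $\Lambda$ is convex in $u$. The first order conditions are therefore necessary and sufficient for a minimum. On the slice $z_i=1$, the term $|\ell_i(0)|$ makes $\Lambda$ strictly convex.

Differentiating the interpolation conditions shows that the derivative of the polynomial $P$ with respect to the parameter $z_j$ is $-P'(z_j)\ell_j$. Thus
\[
\partial\Lambda/\partial z_j=-(-1)^jP'(z_j)\,|\ell_j(0)| .
\]
The polynomial $P$ has one simple zero in each interval $(z_j,z_{j+1})$ and no others. Hence $P'(z_0)<0$ and $(-1)^iP'(z_i)>0$, which force $z_0=a_0$ and $z_i=1$ at a minimizer. The first order conditions are now exactly \eqref{eq:kkt}, and strict convexity gives uniqueness.

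Finally, $P'$ has exactly one zero between consecutive zeros of $P$ and no others. For $0<j<i$, between the two zeros next to $z_j$, the function $(-1)^jP$ therefore rises to a single maximum and then falls. By \eqref{eq:kkt} this maximum lies at $z_j$ if $P'(z_j)=0$, and to the left of $z_j$ otherwise. Beyond the extreme zeros $|P|$ is monotone. This gives the description of $E$.
\end{proof}

From now on we put
\begin{equation}\label{eq:a}
\beta=1/K,\qquad a_j=1/\Gamma(\theta_{j+1})\quad(j\ge0).
\end{equation}
The $a_j$ are non-decreasing, and $a_j=\beta$ for $j\ge m$. We can now state the main result.

\begin{theorem}\label{thm:error}
Let $i\ge1$, and let $P$ be the polynomial determined by \eqref{eq:kkt} with the bounds \eqref{eq:a}. Then
\[
\rho_i=1/P(0).
\]
For each $i$, some admissible triple and some right hand side attain this value.
\end{theorem}
\begin{proof}
Take an admissible triple and scale it so that $\|A\|=1$. By Proposition~\ref{prop:class}(i), the $(j+1)$st smallest non-zero eigenvalue of $A_{\tS}$ lies in $[a_j,1]$. So any $i+1$ distinct non-zero eigenvalues form a point of $Z_i$, and Lemmas~\ref{lem:gr} and~\ref{lem:opt} give $\rho_i\le1/P(0)$.

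Conversely, let $z$ be the minimizer. Apply Proposition~\ref{prop:class}(ii) with $Y_{j+1}=1/z_j$, appending ones if $i+1<m$. By Lemma~\ref{lem:gr}, some right hand side gives an error ratio of at least $1/\Lambda(z)=1/P(0)$.
\end{proof}

In particular, $1/\rho_i$ is the value of a convex minimization problem in the $i+1$ variables $\log z_j$. It is convenient to write
\[
L_i=\arcosh(1/\rho_i),\qquad\gamma=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad\text{so that}\quad\sinh\frac\gamma2=\frac1{\sqrt{K-1}} .
\]
The setting of \cite{KR}, where only the largest angle is bounded, is $\theta_1=\dots=\theta_m=\theta$. In this setting we henceforth write $\tK=\Gamma(\theta)$ and $\alpha=1/\tK$, and we define $\tilde\gamma$ like $\gamma$ with $\tK$ in place of $K$.

\begin{corollary}\label{cor:two}
Let $\theta_1=\dots=\theta_m=\theta$. The Chebyshev bound $\rho_i\le1/\cosh(i\tilde\gamma)$ is an equality if and only if
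\begin{equation}\label{eq:phase}
i\le m\qquad\text{or}\qquad\sin^2\frac{\pi m}{2i}\ge\frac{\beta-\alpha}{1-\alpha}.
\end{equation}
For all other $i$ we have $E=[\alpha,c]\cup[\beta,1]$ with $\alpha<c<\beta$, and exactly $m$ zeros of $P$ lie in the first interval.
\end{corollary}
\begin{proof}
Relax the problem by replacing every $a_j$ by $\alpha$. The Chebyshev points $\alpha+(1-\alpha)\sin^2(\pi j/2i)$ satisfy \eqref{eq:kkt} for the relaxed problem. They are thus its unique minimizer, with value $\cosh(i\tilde\gamma)$. They belong to $Z_i$ exactly when \eqref{eq:phase} holds, which proves the first claim.

Suppose that \eqref{eq:phase} fails. Then the minimizer over $Z_i$ does not solve the relaxed problem, so $P'(z_j)\ne0$ for some $0<j<i$. Any such $j$ satisfies $a_j=z_j>z_{j-1}\ge a_{j-1}$, hence $j=m$. The description of $E$ in Lemma~\ref{lem:opt} finishes the proof.
\end{proof}

Polynomials for which the inverse image of $[-1,1]$ consists of two intervals go back to Zolotarev and Akhiezer, see \cite{Pe}. The corollary identifies the step from which they, and no longer the effective condition number, govern the worst case. We now return to arbitrary angles and describe the behavior for large $i$.

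\begin{theorem}\label{thm:delay}
Put $R_j=(\Gamma(\theta_j)-1)/(K-1)$ and $\Delta=2\sum_{j=1}^m\arcosh\sqrt{R_j}$. Then
\[
i\gamma-\Delta\le L_i\le i\gamma\quad(i\ge1),\qquad\lim_{i\to\infty}(i\gamma-L_i)=\Delta .
\]
\end{theorem}
\begin{proof}
For real $y<\beta$ put $s(y)=\sqrt{(\beta-y)/(1-y)}$, and put $s(\infty)=1$. At such points the Green function of the complement of $[\beta,1]$ is
\[
g(y,t)=\log\frac{s(y)+s(t)}{|s(y)-s(t)|},
\]
and we set $g(y,t)=0$ for $t\in[\beta,1]$. The function $g(0,\cdot)$ is continuous and non-increasing on $(0,1]$. We have $g(0,\infty)=\gamma$. Since $s(a_j)^2/s(0)^2=1-1/R_{j+1}$, we also have $g(0,a_j)=2\arcosh\sqrt{R_{j+1}}$ for $j<m$.

Let $P$, $z$ and $E$ belong to the minimizer. For $0<\psi<\pi$ the polynomial $q_\psi=2(P-\cos\psi)$ has one zero $t_j(\psi)$ in each interval $(z_j,z_{j+1})$. With $\omega_y$ the harmonic measure of $[\beta,1]$ at $y$, the Poisson--Jensen formula reads
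\[
\log|q_\psi(y)|=\int\log|q_\psi|\,d\omega_y+i\,g(y,\infty)-\sum_{j<i}g(y,t_j(\psi)).
\]
We average over $\psi$. The mean $U(y)=\frac1\pi\int_0^\pi\log|q_\psi(y)|\,d\psi$ is zero on $E$ and equals $\arcosh|P(y)|$ at all other real points. By Lemma~\ref{lem:opt}, $E\supseteq[\beta,1]$, so the integral term has mean zero. Fubini's theorem applies because $\log|q_\psi|$ is bounded above on $[\beta,1]$. For $j\ge m$ we have $t_j>\beta$. Therefore
\begin{equation}\label{eq:PJ}
U(y)=i\,g(y,\infty)-\sum_{j<\min\{i,m\}}\frac1\pi\int_0^\pi g(y,t_j(\psi))\,d\psi\qquad(y<\beta).
\end{equation}
As $U(0)=L_i$ and $t_j(\psi)\ge a_j$, both inequalities follow.

For the limit, integrate \eqref{eq:PJ} over $E'=E\cap[a_0,\beta)$, where $U=0$. For $y,t\in[0,\beta)$ the formula for $g$ gives $g(y,t)\le\log\frac4{(1-\beta)|y-t|}$. Hence $i\int_{E'}g(y,\infty)\,dy$ is bounded independently of $i$. Since $g(\cdot,\infty)$ is positive and continuous on $[a_0,\beta)$, the Lebesgue measure of $E'$ tends to zero.

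Let $j<m<i$. By Lemma~\ref{lem:opt}, the component of $E$ containing $z_j$ also contains $t_j(\psi)$, and its left end point is $a_l$ for some $l\le j$. So $[a_j,t_j(\psi)]\subseteq E$. It follows that $\min\{t_j(\psi),\beta\}\to a_j$ uniformly in $\psi$. Now \eqref{eq:PJ} at $y=0$ gives the limit.
\end{proof}

Without a perturbation $L_i=i\gamma$. The perturbation thus delays the worst-case error curve by at most $\Delta/\gamma$ steps, and no smaller number is valid for all $i$. In the eigenvector case
\[
\Delta=2\sum_{j=1}^m\arsinh\Bigl(\sqrt{\tfrac{\kappa-K}{K-1}}\,\sin\theta_j\Bigr).
\]

\begin{remark}
Upper bounds in which each small outlier causes a logarithmic delay are due to Axelsson and Lindskog \cite{AL}. Comparing Green functions through the set $E$ is the method behind the Totik--Widom bounds \cite{CSZ}. Asymptotics for an interval together with \emph{fixed} distinct points are proved in \cite{DZ}. In Theorem~\ref{thm:delay} the outliers take their worst positions anew for each $i$, and they may merge in the limit.
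\end{remark}

\section{Accuracy of the Deflation Subspace}\label{sec:acc}

Corollary~\ref{cor:two} is explicit for small $i$, and Theorem~\ref{thm:delay} is sharp for large $i$. To decide how accurate the subspace has to be for a given tolerance, we need an estimate that also covers the range in between. Throughout this section $\theta_1=\dots=\theta_m=\theta$ and
\[
R=\frac{\tK-1}{K-1}=\frac{\beta(1-\alpha)}{\alpha(1-\beta)} .
\]
We write $L_i^{(m)}$ to show the dependence on $m$. Composition with $T_m$, a standard tool for polynomial inverse images, reduces the problem to $m=1$.

\begin{lemma}\label{lem:compose}
For all integers $d,m\ge1$ we have $L^{(m)}_{dm}=m\,L^{(1)}_d$.
\end{lemma}
\begin{proof}
Let $z$ and $P$ be optimal for dimension one and degree $d$, and put $\hat P=T_m\circ P$. For $0\le j<d$ the intermediate value theorem gives points
\[
z_j=\hat z_{jm}<\hat z_{jm+1}<\dots<\hat z_{jm+m}=z_{j+1},\qquad P(\hat z_{jm+l})=(-1)^j\cos(l\pi/m).
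\]
Then $\hat P(\hat z_r)=(-1)^r$ for all $r$. The nodes are feasible for dimension $m$, since $\hat z_0=\alpha$, $\hat z_m=z_1\ge\beta$ and $\hat z_{dm}=1$. For $0<l<m$ we have $\hat P'(\hat z_{jm+l})=0$, while
\[
(-1)^{jm}\hat P'(\hat z_{jm})=m^2(-1)^jP'(z_j).
\]
The lower bound imposed on $\hat z_{jm}$ is the one imposed on $z_j$. So $\hat P$ inherits \eqref{eq:kkt}, and $\cosh L^{(m)}_{dm}=T_m(\cosh L^{(1)}_d)$.
\end{proof}

\begin{lemma}\label{lem:one}
For every integer $d\ge1$,
\[
\frac1{2\sqrt R}\sinh\frac{d\gamma}2\ \le\ \sinh\frac{L_d^{(1)}}2\ \le\ \frac1{\sqrt R}\sinh\frac{d\gamma}2 .
\]
\end{lemma}
\begin{proof}
Since $\sum\ell_j(0)=1$, we have
\begin{equation}\label{eq:odd}
\sinh^2\frac{L^{(1)}_d}2=\min_{Z_d}\frac{\Lambda-1}2=\min_{Z_d}\sum_{j\text{ odd}}|\ell_j(0)| .
\end{equation}
For $j\ge1$, the number $|\ell_j(0)|$ depends on $z_0$ only through the factor $z_0/(z_j-z_0)$.

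\emph{Upper bound.} For the Chebyshev points $\beta=z_0<\dots<z_d=1$ of $[\beta,1]$, the sum in \eqref{eq:odd} is $\sinh^2(d\gamma/2)$. Moving $z_0$ to $\alpha$ multiplies its $j$th term by $\frac{\alpha(z_j-\beta)}{\beta(z_j-\alpha)}\le1/R$.

\emph{Lower bound if $d=1$ or $e^{d\gamma}<2$.} In this case $\sinh(d\gamma/2)\le2d\sinh(\gamma/2)$. This is trivial for $d=1$, and otherwise follows from $y\le\sinh y\le y\cosh y$. The Chebyshev bound $L_d^{(1)}\ge d\tilde\gamma$ now gives
\[
\sinh\frac{L^{(1)}_d}2\ge d\sinh\frac{\tilde\gamma}2=\frac d{\sqrt R}\sinh\frac\gamma2\ge\frac1{2\sqrt R}\sinh\frac{d\gamma}2 .
\]

\emph{Lower bound if $d\ge2$ and $e^{d\gamma}\ge2$.} Let $z$ be the minimizer, so that $z_0=\alpha$. For $1\le j\le d$ put
\[
y_j=1/z_j\in[1,K],\qquad\nu_j=y_j^d\Big/\prod_{l\ge1,\ l\ne j}(y_j-y_l).
\]
From $\alpha/(z_j-\alpha)\ge\alpha y_j/(1-\alpha)$ we get $|\ell_j(0)|\ge|\nu_j|/(\tK-1)$. For a function $f$, the sum $D(f)=\sum\nu_jf(y_j)$ is the divided difference of $y^df(y)$ at $y_1,\dots,y_d$. In particular $D(1)=\sum y_j>0$. The number $\nu_j$ is positive exactly for odd $j$. So if $f$ is real and $|f|\le1$ on $[1,K]$, then
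\begin{equation}\label{eq:D}
(\tK-1)\sinh^2\frac{L^{(1)}_d}2\ge\frac12\sum_j(|\nu_j|+\nu_j)\ge\frac12D(f).
\end{equation}

We use a function of Bernstein--Szeg\H{o} type. Let $\zeta=e^{-\gamma}$ and $C=(\sqrt K+1)^2/4$, so that $C\zeta=(K-1)/4$. Parametrize $[1,K]$ by
\[
y=C|1+\zeta\xi|^2=\tfrac{K+1}2+2C\zeta t,\qquad|\xi|=1,\quad t=\operatorname{Re}\xi ,
\]
and define $f$ by
\[
y^df(y)=C^d\operatorname{Re}\bigl[\xi^{1-d}(1+\zeta\xi)^{2d}\bigr]=C^d\sum_{l=0}^{2d}\binom{2d}l\zeta^l\,T_{|l-d+1|}(t).
\]
Clearly $|f|\le1$. Only the terms $l=0,\,2d-2,\,2d-1,\,2d$ have degree at least $d-1$, so only they contribute to $D(f)$. Let $t_j$ correspond to $y_j$, and put $p_1=\sum t_j$ and $p_2=\sum t_j^2$. The divided differences of $T_{d-1}$, $T_d$ and $T_{d+1}$ at $t_1,\dots,t_d$ are
\[
2^{d-2},\qquad2^{d-1}p_1,\qquad2^{d-2}(2p_1^2+2p_2-d-1).
\]
The change of variable from $t$ to $y$ contributes the factor $(2C\zeta)^{1-d}$. Hence
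\begin{gather*}
D(f)=\frac{K-1}8\bigl(\zeta^{-d}+\zeta^{d-2}Q\bigr),\\
Q=d(2d-1)+4d\zeta p_1+\zeta^2(2p_1^2+2p_2-d-1).
\end{gather*}
Using $p_2\ge p_1^2/d$ and minimizing over $p_1$, we find
\[
Q\ge d(2d-1)-\frac{2d^3}{d+1}-(d+1)\zeta^2\ge d-2-(d+1)\zeta^2\ge-3\zeta^2 .
\]
As $\zeta^d\le\frac12$, we have $\zeta^{-d}-3\zeta^d\ge\zeta^{-d}-2+\zeta^d=4\sinh^2(d\gamma/2)$. Thus $D(f)\ge\frac{K-1}2\sinh^2(d\gamma/2)$, and \eqref{eq:D} completes the proof.
\end{proof}

Neither constant in Lemma~\ref{lem:one} can be improved. The upper bound is attained for $d=1$. By Theorem~\ref{thm:delay}, the lower bound is approached when first $d\to\infty$ and then $R\to\infty$.

For $0<\tau<1$ let $N$ be the least $i$ with $\rho_i\le\tau$, which is the worst-case number of steps. We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{thm:count}
Let $\theta_1=\dots=\theta_m=\theta$, $L=\arcosh(1/\tau)$ and
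\[
d_-=\frac2\gamma\arsinh\Bigl(\sqrt R\,\sinh\frac L{2m}\Bigr),\qquad
d_+=\frac2\gamma\arsinh\Bigl(2\sqrt R\,\sinh\frac L{2m}\Bigr).
\]
Then
\begin{equation}\label{eq:N}
m\bigl(\lceil d_-\rceil-1\bigr)<N\le m\lceil d_+\rceil,\qquad
d_+\le\min\Bigl\{2d_-,\ d_-+\frac{\log4}\gamma\Bigr\}.
\end{equation}
If $d_-\le1$, then $N=\lceil L/\tilde\gamma\rceil$. If $K\ge2$ and $\tau\le\frac12$, then
\begin{equation}\label{eq:law}
N\asymp\sqrt K\,\Bigl(L+m\log\Bigl(1+\frac Lm\sqrt{\frac\kappa K}\,\sin\theta\Bigr)\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:compose} and~\ref{lem:one}, $L^{(m)}_{dm}<L$ for positive integers $d<d_-$, and $L^{(m)}_{dm}\ge L$ for integers $d\ge d_+$. Since $\rho_0=1$ and $\rho_i$ is non-increasing, the bounds on $N$ follow. The bounds on $d_+$ follow from $\arsinh2y\le\min\{2\arsinh y,\ \arsinh y+\log2\}$. The condition $d_-\le1$ is equivalent to $L\le m\tilde\gamma$, and then Corollary~\ref{cor:two} gives $N=\lceil L/\tilde\gamma\rceil$.

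Let $K\ge2$ and $\tau\le\frac12$. Then $L>1$, $\gamma\asymp K^{-1/2}$, $\tilde\gamma\asymp\tK^{-1/2}$ and $R\asymp\tK/K$. We claim that $N\asymp md_-$. If $d_->1$, then \eqref{eq:N} gives $md_-/2\le N\le3md_-$. If $d_-\le1$, then $\sqrt R\sinh(L/2m)\le\sinh(\gamma/2)\le1$, and so $md_-\asymp L\sqrt{KR}\asymp L\sqrt{\tK}\asymp N$.

For $y>0$ we have
\[
\max\{y,\log(1+\sqrt R\,y)\}\le\arsinh(\sqrt R\sinh y)\le y+\log(1+2\sqrt R\,y),
\]
because $R\ge1$, $y\le\sinh y\le ye^y$ and $\log(1+v)\le\arsinh v\le\log(1+2v)$ for $v\ge0$. By \eqref{eq:Gamma}, $\sqrt R\asymp1+w$ with $w=\sqrt{\kappa/K}\sin\theta$. Hence the middle term is $\asymp y+\log(1+wy)$. Taking $y=L/2m$ gives \eqref{eq:law}.
\end{proof}

\begin{remark}
Without a perturbation, $md_-=L/\gamma$. This quantity grows by a factor of at most two if and only if $\sqrt R\le2\cosh(L/2m)$. For $m\gg L$ this is essentially the requirement $R\le4$, which the effective condition number suggests. For $m\ll L$ the permitted value of $\sqrt R$ is about $(2/\tau)^{1/(2m)}$. So a small deflation subspace may be much less accurate than \eqref{eq:KR} indicates.
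\end{remark}

\section{A Numerical Example}\label{sec:ex}

We evaluate the bounds in the eigenvector case with $\kappa=10^{10}$, $K=100$, $m=5$ and $\tau=10^{-8}$. With exact eigenvectors the worst case needs $\lceil L/\gamma\rceil=96$ steps. The table compares \eqref{eq:N} with the count obtained from \eqref{eq:KR} and the Chebyshev bound. Its entries are values of these formulas and do not come from runs of the method.

\begin{center}
\begin{tabular}{@{}lrrr@{}}
\toprule
$\sin\theta$&count from \eqref{eq:KR}&$N$ at least&$N$ at most\\
\midrule
$10^{-3}$&1\,052&206&245\\
$10^{-2}$&9\,653&321&360\\
$10^{-1}$&95\,665&436&475\\
\bottomrule
\end{tabular}
\end{center}

Each digit of accuracy lost in the subspace multiplies the earlier estimate by nearly ten. It adds only 115 steps to each of the bounds that enclose the true worst case.

\section{Conclusions}

Theorem~\ref{thm:eig} gives the exact worst-case effect of a perturbed deflation subspace on each eigenvalue of the deflated matrix. Theorem~\ref{thm:error} gives the best error bound that can be stated in terms of $\kappa$, $K$ and bounds on the principal angles. When only the largest angle is bounded, the effective condition number describes the worst case precisely during the initial phase \eqref{eq:phase}, and \eqref{eq:law} shows how the cost changes from linear to logarithmic growth in $\sqrt{\kappa/K}\sin\theta$. The extremal matrix depends on the step, and a particular problem may converge faster. Rounding errors and inexact inner solves are not covered by these results.

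\end{document}
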